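# Optimal Continual Learning of Linear Models Takes Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continual Learning (CL) algorithm is optimal if, after every task, its model meets a given performance criterion on all tasks seen so far. Such an algorithm may have to store the entire past, and the obvious one retrains on it after each task. We show that for linear predictors this retraining is unnecessary. With $d$ parameters and convex losses, a stream of $N$ examples arriving in tasks of size at most $\bar n$ can be learnt without any forgetting in total time $\widetilde O(Nd+\bar n d^5)$. The tasks may be chosen by an adaptive adversary, and the dependence on the margin is polylogarithmic. On long streams, never forgetting therefore costs as much as reading the data once, up to logarithmic factors. In particular, a feasible point of a linear program can be maintained under $N$ constraint insertions in time $\widetilde O(Nd+d^5)$. We also locate the limit of this phenomenon. Tracking the best achievable worst-task loss to within $\delta$ costs a further factor $1/\delta$, and this factor is necessary under the Orthogonal Vectors hypothesis.

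## 1 Introduction

In Continual Learning (CL), a single model is trained on tasks that arrive one after another. The main obstacle is *catastrophic forgetting*: fitting a new task destroys performance on old ones (McCloskey & Cohen, 1989).

Knoblauch et al. (2020) formalized the goal. Each task defines a set of acceptable parameters, and an *optimal* algorithm always outputs a point in the intersection of the sets seen so far. They argued that this requires perfect memory and is NP-hard, even for linear regression.

The memory question has since been studied in depth. In particular, Chen et al. (2022) proved that memory must in general grow linearly with the number of tasks. Less is known about computation. Knoblauch & Diethe (2026) withdrew the hardness claim for linear models, since one can store the data and solve a linear program after each task. They conclude that optimal CL on $T$ tasks costs the same as joint training, up to a factor $T$.

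This factor is the practical reason to learn continually. Storage is often cheap, while repeated retraining is not (Prabhu et al., 2023; Verwimp et al., 2024). Sequential gradient methods avoid the factor, but they can forget catastrophically even for linear models (Evron et al., 2022). This leads to our question:

> *Can a learner that never forgets be as fast as one that reads each example only once?*

To our knowledge, the answer was unknown even if every example is a linear inequality. Tall dense linear programs can be solved *once* in nearly linear time (van den Brand et al., 2020; 2021), and so can empirical risk minimization (Liu et al., 2025). For arriving inequalities, the best general method we know of runs a cutting plane algorithm as an online learner (Maass & Turán, 1994). Rescanning the data after each of its $\widetilde O(d)$ updates costs $\widetilde O(Nd^2+\mathrm{poly}(d))$. Faster incremental algorithms exist for flows (Chen et al., 2024). At low accuracy, they also exist for packing and covering programs (Bhattacharya et al., 2023) and for least squares (Jiang et al., 2023).

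We answer the question positively for linear predictors on long streams:

1. We construct a convex regularizer for each task whose curvature bounds the work needed to confirm that the task is still solved (Lemma 1).
2. We show that a cutting plane method, regularized on a small random replay buffer, moves very little at every time scale (Lemma 2).
3. We deduce that optimal CL takes nearly linear total time (Theorem 1), as does incremental linear feasibility (Corollary 1).
4. We determine the cost of tracking the best achievable loss in place of a fixed criterion (Corollary 2; Theorem 2).

Several tools are borrowed. The volumetric barrier is due to Vaidya (1996), and its combination with the logarithmic barrier to Vaidya & Atkinson (1993). Detecting changed constraints with sketches over dyadic time intervals follows van den Brand et al. (2020). Sampling constraints goes back to Clarkson (1995), and our treatment of adaptive sampling follows Ben-Eliezer & Yogev (2020). The new step is to make the cutting plane iterates stable enough for the sketches to be cheap.

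Sections 2 and 3 set up the problem, and Section 4 presents the algorithm. Section 5 states the results with proof sketches, and Section 6 discusses them. Complete proofs are in the Appendix.

## 2 Preliminaries

Throughout, $\Theta=[-1,1]^d$, the norm $\|\cdot\|$ is Euclidean, and the number $c$ of model outputs is a constant.

**Definition 1 (Tasks).** An example consists of a matrix $A_i\in\mathbb R^{c\times d}$ and a convex function $f_i:\mathbb R^c\to\mathbb R$. Task $t$ consists of $n_t\le\bar n$ examples. Averaging over them, we set
$$F_t(\theta)=\frac1{n_t}\sum_i f_i(A_i\theta),\qquad \mathrm{Sat}_t=\{\theta\in\Theta:F_t(\theta)\le0\},\qquad \mathrm{Sat}_{1:t}=\bigcap_{t'\le t}\mathrm{Sat}_{t'}.$$

**Remark 1.** Here $A_i\theta$ is the prediction, and $f_i$ is the loss minus the tolerance of the task. The features may come from any fixed map, such as a frozen network.

The algorithm is given a bound $N$ on the total number of examples, a scale $B\ge1$ and a margin $\gamma\in(0,1]$. Let $L=\lceil C_0\log(2NdB/\gamma)\rceil$ for a large constant $C_0$. We enlarge $N$ if necessary so that $N\ge d^2L^2$. This does not affect the stated running times.

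**Assumption 1 (Access to the losses).** There is $\Lambda\ge1$ such that, for each example $i$ and each $\lambda\ge\gamma/24$, we are given a convex $C^3$ function $f_i^\lambda:\mathbb R^c\to\mathbb R$ with the following properties.

- On $A_i\Theta$ we have $|f_i|\le B$ and $f_i-\lambda\le f_i^\lambda\le f_i$.
- Both $f_i(A_i\theta)$ and $f_i^\lambda(A_i\theta)$ are $B$-Lipschitz on $\Theta$.
- The function $g=(\Lambda/\lambda)f_i^\lambda$ is self-concordant: $|D^3g[h,h,h]|\le2(D^2g[h,h])^{3/2}$.

**Remark 2.** Such functions exist for *every* convex Lipschitz loss, with $\Lambda=O(L)$. This includes the logistic and cross-entropy losses. For affine, squared, absolute and hinge losses they have closed forms. Appendix C proves these claims.

We count exact arithmetic operations. Evaluating $f_i$, or $f_i^\lambda$ with its gradient and Hessian, counts as one operation. This matches the treatment of barrier oracles by Liu et al. (2025). The notation $\widetilde O$ hides factors polynomial in $L$ and $\Lambda$. We use two published results.

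**Fact 1** (Nesterov & Nemirovskii, 1994, Theorem 2.1.1). If $g$ is self-concordant on $\mathbb R^c$ and $(z'-z)^\top\nabla^2g(z)(z'-z)\le1/4$, then $\frac14\nabla^2g(z)\preceq\nabla^2g(z')\preceq4\nabla^2g(z)$.

**Fact 2** (Vaidya, 1996). Suppose a convex set $K\subseteq\Theta$ is given by a separation oracle. There is a deterministic routine that uses $O(dL)$ oracle calls and $O(d^4L)$ further operations, and either returns a point of $K$ or fails. It fails only if $K$ contains no ball of radius $e^{-L}$.

## 3 Continual Learning & Optimality

Tasks may contradict each other, so an algorithm must be allowed to report this.

**Definition 2 (Optimality).** The first $t$ tasks are *$\gamma$-feasible* if some $\theta^*\in\Theta$ has $F_{t'}(\theta^*)\le-\gamma$ for all $t'\le t$. A CL algorithm is *$\gamma$-optimal* if after each task $t$ it either outputs $\theta_t\in\mathrm{Sat}_{1:t}$ or halts, and it halts only if the first $t$ tasks are not $\gamma$-feasible.

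**Remark 3.** Every output meets every past criterion exactly. The margin only determines when the algorithm may give up, and it enters our bounds through $\log(1/\gamma)$. The definition is a finite-precision form of the weak optimality of Knoblauch & Diethe (2026). We omit their requirement that tasks with equal solution sets be processed identically.

**Remark 4.** We assume nothing about the order or similarity of the tasks. Each task may depend on all earlier outputs.

## 4 A Convenient Regularizer

The algorithm proceeds in rounds $k=0,1,\dots$, each of which produces a candidate $x_k\in\Theta$. Most tasks trigger no round at all. The parameters are
$$\alpha=\frac1{20L},\quad\eta=\frac\alpha{40},\quad U=15dL,\quad M=3000dL^2,\quad\kappa=\lceil\log_2M\rceil,\quad m=d^2L^2 .$$

### 4.1 Choosing candidates

Let $\lambda_0=\gamma/24$. The *levels* are the numbers $2^j\lambda_0\le B$ with $j\ge0$, and there are at most $L$ of them. Write $F_t^\lambda(\theta)$ for the average of $f_i^\lambda(A_i\theta)$ over task $t$. For a convex function $g$, write
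$$J[g](x,y)=g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\ge0 .$$

**Definition 3 (Regularizer).** With $u_+=\max\{u,0\}$, set
$$\varphi_t(\theta)=\sum_{\text{levels }\lambda}\Big(1+\frac{F_t^\lambda(\theta)}{40\lambda}\Big)_+^2,\qquad G_t(x,y)=\min\{1,J[\varphi_t](x,y)\}.$$

The function $\varphi_t$ is convex and non-negative, and it is at most $L$ on $\mathrm{Sat}_t$.

When task $t$ arrives, each of its examples is marked independently with probability $p=m/N$. Let $m_t$ be the number of marks. The tasks with $m_t>0$ form the *buffer*.

We also keep a list of affine functions $s_j$, called *cuts*. It starts with the $2d$ functions $(1\pm\theta_l)/2$. Call an affine function $\ell$ a *witness* at $x_k$ if
$$\ell\le F_t\text{ on }\Theta\text{ for some task }t\text{ seen so far},\qquad\|\nabla\ell\|\le B,\qquad\ell(x_k)\ge-\gamma/2 .$$
Its cut is $s=(-\gamma/2-\ell)/(2B\sqrt d)$. This cut satisfies $s(x_k)\le0$, $\|\nabla s\|\le1$, and $s\le1$ on $\Theta$.

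**Definition 4 (Objective).** Let $H(\theta)=\sum_j\nabla s_j\nabla s_j^\top/s_j(\theta)^2$. Where all cuts are positive, set
$$\Psi(\theta)=\log\det H(\theta)+\alpha^2\sum_j\log\frac1{s_j(\theta)}+\frac dm\sum_tm_t\varphi_t(\theta).$$
Elsewhere, set $\Psi=\infty$.

The candidates will be approximate minimizers of $\Psi$. Computing them involves only the cuts and the buffer.

### 4.2 Watching old tasks

A *block* is an interval $[i2^j,(i+1)2^j]$ with integers $i\ge0$ and $0\le j<\kappa$. Any interval between two rounds in $\{0,\dots,M-1\}$ is a concatenation of at most $2\kappa$ blocks.

**Definition 5 (Alarms).** An alarm is a matrix $W$, with $d$ columns and at most $c$ rows, that is set in some round. It *rings* in round $b$ if, for some block $[a,b]$, it was set no later than round $a$ and $\|W(x_b-x_a)\|>1/(2\kappa)$. It is then removed.

By the triangle inequality, an alarm set in round $\tau$ and still present after round $k$ satisfies
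$$\|W(x_k-x_\tau)\|\le1.\tag{1}$$

**Definition 6 (Certificates).** To *build* the certificate of task $t$ at $x_k$:

- Let $\lambda$ be the largest level with $F_t(x_k)\le-8\lambda$. If there is none, take $\lambda=\lambda_0$ and *flag* the certificate.
- Record $\rho=F_t^\lambda(x_k)$, and give each example the *anchor* $z_i=A_ix_k$.
- In terms of the anchors, define
$$\ell_t(\theta)=\frac1{n_t}\sum_i\Big[f_i^\lambda(z_i)+\nabla f_i^\lambda(z_i)^\top(A_i\theta-z_i)\Big],\qquad\|h\|_i^2=\frac\Lambda\lambda h^\top\nabla^2f_i^\lambda(z_i)h .$$
- For each example, set an alarm $W_i$ with $\|W_ih\|=4\|A_ih\|_i$ for all $h$. Also set the *task alarm* $\nabla\ell_t^\top/\lambda$.

If any of these alarms rings in a round $k$, we *repair* the certificate:

- For each example whose alarm rang, move its anchor to $A_ix_k$, update $\ell_t$, and set a new example alarm.
- Replace the task alarm by a new one.
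- If now $|\ell_t(x_k)-\rho|>2\lambda$, discard the certificate and its alarms, and build a new one at $x_k$.

### 4.3 The algorithm

The algorithm keeps a threshold $v$, initially $0$, and begins by running round $0$.

**Round $k$.**

1. Apply Fact 2 to $\{\Psi\le v\}$. While the routine fails, increase $v$ by $\eta$ and try again. Let $x_k$ be the point returned. Write $\Psi_k$ and $v_k$ for the current objective and threshold.
2. Find the alarms that ring, and repair their certificates.
3. Build a certificate at $x_k$ for every task that has none.

**Arrival of task $t$,** with current candidate $x_k$.

1. Draw the marks. If $F_t(x_k)\le0$, output $x_k$.
2. Otherwise the tangent of $F_t^{\lambda_0}$ at $x_k$ is a witness. Add its cut and run a round. While some task $t'$ has a flagged certificate, add the cut of $\ell_{t'}$ and run another round. Then output the current candidate.

The algorithm halts if $v$ exceeds $U$, if it completes round $M-1$, or if its operation count exceeds the bound proved in Appendix A.6.

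## 5 Main Results

Two lemmas drive the analysis. The first says that $G_t$ controls everything the certificate of task $t$ reacts to.

**Lemma 1.** Suppose task $t$ has a certificate of level $\lambda$ at the end of round $a$. Let $x=x_a$ and $y\in\Theta$. Then, with the sum taken over the alarms of this certificate,
$$\min\Big\{1,\frac{(F_t^\lambda(y)-F_t^\lambda(x))^2}{\lambda^2}\Big\}=O\big(G_t(x,y)\big),\qquad\sum_W\min\{1,\|W(y-x)\|^2\}=O\big(\Lambda n_tG_t(x,y)\big).$$

The second says that the $G_t$ are small in total. Let $\mathcal T_a$ be the set of tasks that arrived before round $a$.

**Lemma 2.** With probability at least $1-2e^{-L}$, the following holds as long as the tasks are $\gamma$-feasible. The buffer has at most $3m$ tasks, $v\le U$, round $M-1$ is never completed, and
$$\sum_{\text{completed blocks }[a,b]}\ \sum_{t\in\mathcal T_a}n_tG_t(x_a,x_b)=O(\kappa LN).$$

The trivial bound on this sum is $O(MN)$, which corresponds to one full scan per round.

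### 5.1 Computational Complexity

**Theorem 1.** Under Assumption 1, there is a CL algorithm that uses $\widetilde O(Nd+\bar nd^5)$ operations in total and is $\gamma$-optimal with probability at least $1-3e^{-L}$. This holds for adaptively chosen tasks.

*Proof sketch.* Every cut raises $\min\Psi$, while feasibility keeps $\min\Psi$ below $U$. Hence there are $\widetilde O(d)$ rounds. The candidates nearly minimize an increasing sequence of convex functions, so $J[\Psi_a](x_a,x_b)$ is at most of order $v_b-v_a$. These differences telescope over the blocks of each length. Since the buffer is a random sample, the bound extends from the buffer to all tasks, which gives Lemma 2. By Lemma 1, only $\widetilde O(N)$ alarms ever ring. A tree of linear sketches finds them in total time $\widetilde O(Nd)$. ∎

If the criterion is imposed on each example separately, each example can be treated as its own task. The task size then drops out.

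**Corollary 1.** Let $N$ inequalities $a_i^\top\theta\le b_i$, with $\|a_i\|\le1$ and $|b_i|\le\sqrt d$, arrive adaptively. As long as some $\theta^*\in\Theta$ satisfies all of them with slack $\gamma$, a point satisfying all of them can be maintained with high probability in total time $(Nd+d^5)\,\mathrm{polylog}(Nd/\gamma)$.

*Proof.* Apply Theorem 1 with $\bar n=\Lambda=1$, $B=2\sqrt d$ and $f_i^\lambda=f_i$. ∎

**Example 1.** The running example of Knoblauch et al. (2020) requires $|y_i-\theta^\top a_i|\le\varepsilon$ for every observation. This is a pair of inequalities, so Corollary 1 applies to tasks of any size. The same holds for zero training error in separable linear classification. Criteria on the mean absolute, squared or logistic loss of each task are covered by Theorem 1.

### 5.2 Tracking the Optimum

A suitable tolerance may not be known in advance. One may then wish to follow $\mathrm{OPT}_t=\min_{\theta\in\Theta}\max_{t'\le t}F_{t'}(\theta)$.

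**Corollary 2.** Let $\delta\in(0,1]$, and let Assumption 1 hold with $\gamma=\delta/2$. On any task sequence, one can with high probability maintain $\theta_t\in\Theta$ such that $\max_{t'\le t}F_{t'}(\theta_t)\le\mathrm{OPT}_t+\delta$ for all $t$. The total time is $\widetilde O\big((Nd+\bar nd^5)B/\delta\big)$.

The loss of the logarithmic dependence on accuracy is unavoidable. The Orthogonal Vectors hypothesis concerns deciding whether two sets of $n$ vectors in $\{0,1\}^r$ contain an orthogonal pair, one vector from each set. It states that no randomized algorithm does so in time $n^{2-\zeta}\mathrm{poly}(r)$ for any $\zeta>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 2.** Assume the Orthogonal Vectors hypothesis and let $\zeta\in(0,1)$. No algorithm achieves the guarantee of Corollary 2 with probability $2/3$ in total time $N\delta^{\zeta-1}\mathrm{poly}(d,L)$, or in total time $N^{2-\zeta}\mathrm{poly}(d,L)$. This holds even if $B=3$ and each task is a single affine loss.

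*Proof sketch.* The first set of vectors forms the history. Each vector of the second set becomes a task that supersedes the previous such task and pulls the optimum to that vector. The optimal value reveals whether it has an orthogonal partner. ∎

## 6 Implications for CL in Practice

### 6.1 Retaining versus Retraining

CL methods are usually compared with a model trained jointly on all data. Theorems 1 and 2 separate two readings of this comparison. Matching the best worst-task loss to high accuracy requires essentially quadratic time, as retraining does. Keeping every task below a fixed tolerance requires nearly linear time, even when the tolerances leave very little room.

### 6.2 Replay and Regularization

The algorithm uses two familiar ingredients in new roles. The random buffer is too small to guarantee retention, and serves to keep the model from drifting. Stored curvature resembles that of elastic weight consolidation (Kirkpatrick et al., 2017), but it determines when an example must be revisited. Apart from the work on the buffer, the average example is revisited only $\widetilde O(1)$ times over the whole stream.

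### 6.3 Limitations

The bound is amortized, counts exact arithmetic, and is nearly linear only when $N\ge\bar nd^4$. The algorithm stores all data and does not learn features. We do not know the best additive term, or whether the factor $\bar n$ can be removed for criteria based on average losses.

## 7 Conclusion

For linear predictors on long streams, avoiding catastrophic forgetting costs only polylogarithmic factors in computation. This holds for arbitrary convex Lipschitz losses and adversarial task sequences. Under a standard hypothesis, the quadratic cost of retraining returns if the learner must track the optimum to high accuracy.

## A Proofs: Optimal CL Takes Nearly Linear Time

Sections A.1 to A.4 analyze the algorithm with the ringing alarms determined exactly. Section A.5 shows how to find them quickly.

### A.1 Soundness of the certificates

**Proposition 1.** At the end of round $k$, every certificate satisfies $\|A_ix_k-z_i\|_i\le1/4$ for all $i$, and $F_t^\lambda(x_k)\ge-20\lambda$. If it is not flagged, then $F_t(x_k)\le0$. If it is flagged, then $\ell_t$ is a witness at $x_k$. A certificate discarded in round $k$ satisfies $|F_t^\lambda(x_k)-\rho|>\lambda$.

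*Proof.* The bound on the anchors is (1). Combining it with Fact 1 and Taylor's theorem gives
$$0\le F_t^\lambda(x_k)-\ell_t(x_k)\le\frac\lambda\Lambda\cdot\frac12\cdot4\cdot\frac1{16}\le\lambda.\tag{2}$$
This also holds during a repair, once the anchors have been moved. That proves the last claim.

When the current task alarm was set, the value of $\ell_t$ was within $2\lambda$ of $\rho$. The function $\ell_t$ has not changed since. Thus (1) gives $|\ell_t(x_k)-\rho|\le3\lambda$.

At the point where the certificate was built, $F_t>-16\lambda$. This follows from the choice of $\lambda$ and the fact that the top level exceeds $B/2$. Hence $\rho>-17\lambda$ and $F_t^\lambda(x_k)\ge\ell_t(x_k)\ge-20\lambda$.

Without a flag, $\rho\le-8\lambda$. Then (2) gives $F_t(x_k)\le\ell_t(x_k)+2\lambda\le\rho+5\lambda<0$.

With a flag, $\rho>-9\lambda_0$, so $\ell_t(x_k)>-12\lambda_0=-\gamma/2$. Moreover, $\ell_t$ is an average of tangents taken at points of $\Theta$. Therefore $\ell_t\le F_t^\lambda\le F_t$ on $\Theta$ and $\|\nabla\ell_t\|\le B$. ∎

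It follows that every added cut comes from a witness. By induction on $t$, every output lies in $\mathrm{Sat}_{1:t}$.

### A.2 Proof of Lemma 1

All gaps $J$ are taken at $(x,y)$. Let $h=1+F_t^\lambda/(40\lambda)$, so that $h(x)\ge1/2$ by Proposition 1. We first show that
$$J[h_+^2]\ge\tfrac18\min\{1,(h(x)-h(y))^2+J[h]\}.\tag{3}$$

If $h(y)\le0$, then $h\le h(x)/2$ at the midpoint. Hence $J[h_+^2]\ge h(x)^2/2\ge1/8$.

Otherwise, let $\mu=(h(x)+h(y))/2\ge1/4$. The value of $h$ at the midpoint is $\mu-J[h]/2$, so
$$J[h_+^2]=\tfrac12(h(x)-h(y))^2+2\big[\mu^2-(\mu-J[h]/2)_+^2\big].$$
The last term is at least $2\mu\min\{\mu,J[h]/2\}\ge\min\{1/8,J[h]/4\}$. This proves (3).

The other terms of $\varphi_t$ are convex, so $G_t(x,y)$ is at least the right side of (3). The first claim follows.

For the second, let $g_i=(\Lambda/\lambda)f_i^\lambda$ and $D_i=\|A_i(y-x)\|_i$. Put $\psi_i(\tau)=g_i(A_ix+\tau A_i(y-x))$. For $\tau\le\min\{1/2,1/(4D_i)\}$, the argument of $g_i$ is within $\|\cdot\|_i$-distance $1/2$ of $z_i$. For these $\tau$, Fact 1 gives $\psi_i''(\tau)\ge D_i^2/4$. Therefore
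$$\psi_i(0)+\psi_i(1)-2\psi_i(\tfrac12)=\int_0^1\min\{\tau,1-\tau\}\,\psi_i''(\tau)\,d\tau\ge\frac{\min\{1,D_i^2\}}{128}.$$
The average of the left side over $i$ is $40\Lambda J[h]$. Using (3),
$$\frac1{n_t}\sum_i\min\{1,D_i^2\}\le\min\{1,5120\Lambda J[h]\}=O\big(\Lambda G_t(x,y)\big).\tag{4}$$
Since $\|W_i(y-x)\|=4D_i$, this bounds the contribution of the example alarms.

It remains to treat the task alarm. If some $D_i>1/4$, its contribution is at most $1\le16\sum_i\min\{1,D_i^2\}$, and (4) applies.

Otherwise, every point $z$ between $A_ix$ and $A_iy$ has $\|z-z_i\|_i\le1/2$. Fact 1 then gives
$$\big|(\nabla g_i(z)-\nabla g_i(z_i))^\top A_i(y-x)\big|\le4\|z-z_i\|_iD_i\le2D_i .$$
Integrate along the segment and average over $i$. This shows that $F_t^\lambda-\ell_t$ changes by at most $(2\lambda/n_t)\sum_iD_i$ between $x$ and $y$. Thus
$$\frac{(\ell_t(y)-\ell_t(x))^2}{\lambda^2}\le\frac{2(F_t^\lambda(y)-F_t^\lambda(x))^2}{\lambda^2}+\frac8{n_t}\sum_iD_i^2 .$$
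The first claim and (4) finish the proof. ∎

### A.3 The buffer represents all tasks

**Proposition 2.** With probability at least $1-2e^{-L}$, we have $\sum_tm_t\le3m$ and, for every prefix $\mathcal T$ of the task sequence and all $x,y\in\Theta$,
$$p\sum_{t\in\mathcal T}n_tG_t(x,y)\le2\sum_{t\in\mathcal T}m_tG_t(x,y)+O(dL).$$

*Proof.* The number of marks is dominated by a binomial variable with mean $m$. It exceeds $3m$ with probability at most $e^{-m}\le e^{-L}$.

Fix $x,y$ and list the examples in order of arrival. Let $\xi_i$ be the mark of example $i$, and let $g_i\in[0,1]$ be the value $G_t(x,y)$ of its task. This value is determined before $\xi_i$ is drawn. Conditionally on the past,
$$\mathbb E\,e^{-\xi_ig_i}=1-p(1-e^{-g_i})\le e^{-pg_i/2}.$$
Thus $\exp\sum_i(pg_i/2-\xi_ig_i)$ is a non-negative supermartingale. By Ville's inequality, the exponent ever exceeds $K$ with probability at most $e^{-K}$.

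Take a union bound over all pairs from an $e^{-L}$-net of $\Theta$ with $e^{O(dL)}$ points. A suitable $K=O(dL)$ gives failure probability $e^{-L}$. Finally, each $\varphi_t$ is $O(B^2/\gamma^2)$-Lipschitz on $\Theta$. Rounding $x$ and $y$ to the net changes each $G_t$ by at most $1/N$, and each side of the inequality by at most $2$. ∎

### A.4 Proof of Lemma 2

We work on the event of Proposition 2. The initial cuts give $H\succeq I$, and all cuts are at most $1$ on $\Theta$. Hence $0\le\Psi_0\le\Psi_1\le\cdots$ pointwise.

**Step 1: Curvature of the barrier.** Take $x\ne y$ at which all cuts are positive, and let $z$ be their midpoint. Put
$$w_j=\frac{\nabla s_j}{s_j(z)},\qquad u_j=\frac{w_j^\top(y-x)}2,\qquad Q=\sum_ju_j^2>0 .$$
Then $s_j(x)=(1-u_j)s_j(z)$ and $s_j(y)=(1+u_j)s_j(z)$. Therefore
$$J\Big[\sum_j\log\frac1{s_j}\Big](x,y)=-\sum_j\log(1-u_j^2)\ge Q.\tag{5}$$

Expand the determinants by the Cauchy–Binet formula and apply Cauchy–Schwarz. This gives
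$$\sqrt{\det H(x)\det H(y)}\ge\det\Big(\sum_j\frac{w_jw_j^\top}{1-u_j^2}\Big)\ge\det\big(H(z)+X\big),\qquad X=\sum_ju_j^2w_jw_j^\top .$$
For $X\succeq0$ and $h\ne0$, we have $\det(H+X)\ge(1+h^\top Xh/h^\top Hh)\det H$. Taking $h=(y-x)/2$ yields
$$J[\log\det H](x,y)\ge2\log\Big(1+\frac{\sum_ju_j^4}Q\Big).\tag{6}$$
In particular, $\log\det H$ is convex, and so is $\Psi$.

**Step 2: An upper bound.** Let $\theta^*$ be as in Definition 2 and put $r=\gamma/(8B\sqrt d)$. Let $\mathcal B\subset\Theta$ be the ball of radius $r/2$ around $(1-r)\theta^*$.

Points of $\mathcal B$ are within $\gamma/(4B)$ of $\theta^*$, so every $F_t$ is at most $-3\gamma/4$ on $\mathcal B$. It follows that on $\mathcal B$ every cut is at least $r/4\ge e^{-L}$, and every $\varphi_t$ is at most $L$. Round $k\le M$ has $2d+k\le e^L$ cuts, so $H\preceq e^{3L}I$ on $\mathcal B$. Hence, on $\mathcal B$,
$$\Psi_k\le3dL+\alpha^2(2d+k)L+3dL\le7dL+\frac{\alpha k}{20}\le14.5\,dL.\tag{7}$$

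**Step 3: The candidates are near-minimizers.** Suppose $\Psi_k(\hat x)\le v-\eta$ for some $\hat x$. By convexity and (7), the set $\{\Psi_k\le v\}$ contains $(1-\eta/U)\hat x+(\eta/U)\mathcal B$. This is a ball of radius at least $e^{-L}$. So a failure at threshold $v$ implies $\min\Psi_k>v-\eta$.

The threshold increases only after a failure, and the objectives never decrease. Hence $v\le\min\Psi_k+2\eta$ throughout round $k$. By (7), $v\le U$.

For rounds $a<b$, with $z$ the midpoint of $x_a$ and $x_b$, we obtain
$$J[\Psi_a](x_a,x_b)+(\Psi_b-\Psi_a)(x_b)=\Psi_a(x_a)+\Psi_b(x_b)-2\Psi_a(z)\le v_b-v_a+4\eta.\tag{8}$$
Both terms on the left are non-negative.

**Step 4: Every round makes progress.** Take $x=x_k$ and $y=x_{k+1}$, and use the notation of Step 1 for the cuts of $\Psi_k$. The new cut $s$ satisfies $s(x)\le0<s(y)$. We claim that the left side of (8) is at least
$$\alpha^2Q+\log\Big(1+\frac1{16Q}\Big).\tag{9}$$
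The first term comes from (5). If some $|u_j|\ge1/2$, the second comes from (6).

Otherwise, $(y-x)^\top H(y)(y-x)=\sum_j4u_j^2/(1+u_j)^2\le16Q$. Since $0<s(y)\le\nabla s^\top(y-x)$, Cauchy–Schwarz gives
$$\frac{\nabla s^\top H(y)^{-1}\nabla s}{s(y)^2}\ge\frac1{16Q}.$$
By the matrix determinant lemma, adding $s$ raises $\log\det H(y)$ by at least the second term of (9). This increase is part of $(\Psi_{k+1}-\Psi_k)(y)$, which proves the claim.

If $Q\ge1/(4\alpha)$, then (9) is at least $\alpha/4$. Otherwise it is at least $\log(1+\alpha/4)\ge\alpha/5$. So (8) gives
$$v_{k+1}-v_k\ge\alpha/5-4\eta=\alpha/10=4\eta.\tag{10}$$
Together with (7) and Step 3, this yields $\alpha k/10\le v_k\le7dL+\alpha k/20+2\eta$. Hence every completed round has $k\le2800dL^2+1<M-1$.

**Step 5: Telescoping.** All summands of $\Psi_a$ are convex. By (8) and (10),
$$\frac dm\sum_{t\in\mathcal T_a}m_tG_t(x_a,x_b)\le2(v_b-v_a).$$
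Proposition 2, with $p=m/N=d^2L^2/N$, turns this into
$$\sum_{t\in\mathcal T_a}n_tG_t(x_a,x_b)\le\frac{4N}d(v_b-v_a)+O\Big(\frac N{dL}\Big).$$
There are at most $M$ completed blocks of any one length. Summing over them gives $4NU/d+O(MN/(dL))=O(NL)$. There are $\kappa$ lengths, which completes the proof. ∎

### A.5 Finding the alarms that ring

The *load* of a completed block $[a,b]$ is $\sum_W\min\{1,\|W(x_b-x_a)\|^2\}$, summed over the alarms present at the end of round $a$. Let $Z$ be the total load of all completed blocks. Each ring contributes more than $1/(4\kappa^2)$, so at most $4\kappa^2Z$ alarms ring.

**Proposition 3.** With probability at least $1-e^{-L}$, the ringing alarms of all rounds can be found exactly in $\widetilde O(d(N+M+S+Z))$ operations. Here $S$ is the number of alarms ever set.

*Proof.* Give each example and each task a slot, so that there are at most $2N$ slots. Pad alarms with zero rows so that they have $c$ rows. Each slot $i$ receives an independent $q\times c$ matrix $\Gamma_i$ with independent $\mathcal N(0,1/q)$ entries, where $q=O(L)$.

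For each block length, keep a complete binary tree over the slots. An alarm enters the tree at the end of the first round, at or after its setting, in which a block of that length starts. It leaves the tree when it is removed. Each node stores $\sum_i\Gamma_iW_i$ over the alarms below it. Initialization costs $\widetilde O(Nd)$, and each insertion or deletion costs $\widetilde O(d)$.

To test a block $[a,b]$, let $h=x_b-x_a$. The *mass* of a node is $\sum_i\|W_ih\|^2$. Its *estimate* is $\|\sum_i\Gamma_iW_ih\|^2$, which costs $O(qd)$ to compute. Starting at the root, enter a node only if its estimate exceeds $1/(8\kappa^2)$. At each leaf entered, test the alarm exactly.

Suppose all estimates are within a factor $2$ of the masses. Then every ringing alarm is reached, and every node entered has mass above $1/(16\kappa^2)$. Nodes at the same depth cover disjoint slots, and $u\mapsto\min\{1,u\}$ is subadditive. So the number of nodes entered at each depth is at most $16\kappa^2$ times the load. There are at most $2M$ blocks, which gives the time bound.

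It remains to justify the accuracy. Consider the run in which alarms are tested by brute force and no operation limit is imposed. This run, including the adversary's choices, is independent of the $\Gamma_i$. Conditionally on it, each estimate is its mass times a $\chi^2_q/q$ variable. It is therefore within a factor $2$ of the mass except with probability $e^{-\Omega(q)}$.

There are $O(NM)$ pairs of a block and a node. For a suitable $q=O(L)$, all estimates are accurate with probability at least $1-e^{-L}$. On this event, induction over the rounds shows that the implementation follows the brute-force run. ∎

### A.6 Proof of Theorem 1

We work on the events of Lemma 2 and Proposition 3. All outputs are valid by Section A.1. We now bound the work done while the tasks are $\gamma$-feasible.

*Repairs.* A task with a certificate at the end of round $a$ belongs to $\mathcal T_a$. Lemmas 1 and 2 therefore give $Z=O(\Lambda\kappa LN)$. Hence $\widetilde O(N)$ alarms ring. Apart from rebuilding, each ring causes $O(d)$ work and at most two new alarms.

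*Building.* Checking a task on arrival, or building its certificate, costs $O(n_td)$ and sets at most $n_t+1$ alarms. The sizes $n_t$ sum to at most $N$ over the first builds.

Now consider a certificate built in round $\tau$ and discarded in round $k$. By Proposition 1, $|F_t^\lambda(x_k)-F_t^\lambda(x_\tau)|>\lambda$. So some block $[a,b]\subseteq[\tau,k]$ has $|F_t^\lambda(x_b)-F_t^\lambda(x_a)|>\lambda/(2\kappa)$. The certificate was in force at the end of round $a$, and Lemma 1 gives $G_t(x_a,x_b)=\Omega(\kappa^{-2})$.

Different certificates of the same task yield different blocks. By Lemma 2, the sizes $n_t$ sum to $O(\kappa^3LN)$ over all rebuilds.

*Alarms.* We have shown that $S=\widetilde O(N)$ and $Z=\widetilde O(N)$. Also $M=O(N)$. So Proposition 3 costs $\widetilde O(Nd)$.

*Candidates.* The routine of Fact 2 is called at most $M+U/\eta=O(dL^2)$ times. This makes $\widetilde O(d^2)$ oracle calls and $\widetilde O(d^5)$ further operations. A point outside $\{\Psi\le v\}$ is separated from it by a non-positive cut or by $\nabla\Psi$. If the separating vector is zero, the set is empty and the call fails.

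Evaluating $\Psi$ and $\nabla\Psi$ costs $O((d+M)d^2)$ for the barrier terms and $\widetilde O(m\bar nd)$ for the buffer. The total is $\widetilde O(\bar nd^5)$.

The sum of these bounds is $\widetilde O(Nd+\bar nd^5)$, and we take it as the operation limit. By the above and Lemma 2, no halting rule applies while the tasks are $\gamma$-feasible. ∎

## B Proofs: Tracking the Optimum

### B.1 Proof of Corollary 2

Let $\varepsilon_j=-B+j\delta/2$. Starting with $j=1$, run Theorem 1 on the losses $f_i-\varepsilon_j$, with margin $\delta/2$ and scale $3B$. When the run halts, increase $j$ and replay the stored tasks with fresh randomness. A halt of run $j-1$ at task $t$ shows that $\mathrm{OPT}_t>\varepsilon_{j-1}-\delta/2=\varepsilon_j-\delta$. For $j=1$, the same inequality follows from $\mathrm{OPT}_t\ge-B$.

Since $\mathrm{OPT}_t$ is non-decreasing, each new output has worst-task loss at most $\varepsilon_j\le\mathrm{OPT}_t+\delta$. Since $\mathrm{OPT}_t\le B$, there are $O(B/\delta)$ runs. A union bound over them completes the proof. ∎

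### B.2 Proof of Theorem 2

Let the two sets be $\{a_1,\dots,a_n\}$ and $\{q_1,\dots,q_n\}$ in $\{0,1\}^r$. Put
$$d=r+1,\qquad\Delta=\frac1{n+1},\qquad u=\frac\Delta r,\qquad\delta=\frac u6 .$$
Parameterize $\Theta$ affinely by $(x,y)\in[0,1]^r\times[-1,1]$.

First present the $n$ tasks with losses $y-u\,a_i^\top x$. Their maximum is $P(x,y)=y-u\beta(x)$, where $\beta(x)=\min_ia_i^\top x$. Then, for $k=1,\dots,n$, present the task with loss
$$R_k(x,y)=2k\Delta-y+u\|x-q_k\|_1 .$$
This loss is affine on $\Theta$, because $q_k$ is a vertex of $[0,1]^r$. All losses satisfy Assumption 1 with $B=3$.

Since $ur=\Delta$, we have $R_k\ge R_{k'}$ for all $k'<k$. After task $n+k$, the worst-task loss is therefore $\max\{P,R_k\}$. As $\beta$ is $1$-Lipschitz in the $\ell_1$ norm,
$$P+R_k\ge2k\Delta-u\beta(q_k).$$
At $x=q_k$ and $y=k\Delta+u\beta(q_k)/2\in[0,1]$, equality holds and $P=R_k$. Hence $\mathrm{OPT}_{n+k}=k\Delta-3\delta\beta(q_k)$.

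At the algorithm's output, both $P$ and $R_k$ are at most $\mathrm{OPT}_{n+k}+\delta$, and their sum is at least $2\,\mathrm{OPT}_{n+k}$. So $R_k$ is within $\delta$ of $\mathrm{OPT}_{n+k}$ there.

Since $\beta(q_k)$ is an integer, evaluating $R_k$ at the output decides in $O(r)$ time whether $\beta(q_k)=0$. This is the case exactly when $q_k$ has an orthogonal partner. We have $N=2n$ and $1/\delta=O(nr)$, so either running time in the theorem would refute the hypothesis. ∎

## C Proofs: Losses that Satisfy Assumption 1

Write $\mu=\lambda/\Lambda$.

**Affine and convex quadratic losses.** Take $f^\lambda=f$ and $\Lambda=1$.

**Absolute and hinge losses.** Let $w=\sqrt{1+\tau^2}$ and $\chi(\tau)=w-\log(1+w)-1$. Then $\chi'=\tau/(1+w)$ and $\chi''=1/(w+w^2)$. The squared derivative of $(\chi'')^{-1/2}$ equals $(4w^3-3w-1)/(4w^3)\le1$, so $\chi$ is self-concordant. Moreover,
$$|\tau|-1-\log(2+|\tau|)\le\chi(\tau)\le|\tau| .$$
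For $f(z)=|z|$ on $|z|\le R$, the function $f^\lambda(z)=\mu\chi(z/\mu)$ therefore works with $\Lambda=O(\log(2+R/\gamma))$. Affine substitutions and added affine terms preserve self-concordance and the approximation error. This covers shifted absolute losses and hinge losses.

**General losses.** We use the entropic construction of Bubeck & Eldan (2015). Let $f$ be convex and $K$-Lipschitz on $\mathbb R^c$, with convex conjugate $f^*$. Suppose that $\|A_i\theta\|\le R$ on $\Theta$, and take $B\ge KR+|f(0)|$.

The convex set $D=\{y:f^*(y)\le2KR-f(0)\}$ lies in the ball of radius $K$. It contains every subgradient of $f$ at points with $\|z\|\le R$. Let $Y$ be uniform on $D$ within its affine hull, and define
$$f^\lambda(z)=\mu\log\mathbb E\exp\big((Y^\top z-f^*(Y))/\mu\big).$$
This function is convex, $K$-Lipschitz and at most $f$.

The second and third directional derivatives of $f^\lambda/\mu$ are the second and third moments of a centered log-concave real variable $X$. Bubeck & Eldan (2015) prove that every such variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$. Hence $f^\lambda/\mu$ is self-concordant.

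Finally, let $\|z\|\le R$ and let $y_z$ be a subgradient of $f$ at $z$. The concave function $y\mapsto y^\top z-f^*(y)$ equals $f(z)$ at $y_z$, and it is at least $f(z)-4B$ on $D$. For $\vartheta\in(0,1)$, it is therefore at least $f(z)-4B\vartheta$ on $(1-\vartheta)y_z+\vartheta D$. This set has probability at least $\vartheta^c$. Choosing $\vartheta=\mu/(\mu+4B)$ gives
$$f^\lambda(z)\ge f(z)-\mu\big(1+c\log(1+4B/\mu)\big)\ge f(z)-\lambda$$
for a suitable $\Lambda=O(L)$. ∎
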